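\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\newtheorem{mythm}{Theorem}
\newtheorem{mydef}{Definition}
\newtheorem{myassump}{Assumption}
\newtheorem{mylem}{Lemma}
\newtheorem{myprop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bN}{{\bf N}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{A Short Proof of the Robustness Theorem for the L$q$-Likelihood-Ratio-Type Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of a theorem of Qin and Priebe on the Lq-likelihood-ratio-type test (LqRT): under mild gross error contamination, lowering the tuning parameter $q$ slightly below 1 moves every weight of the limiting weighted chi-square distribution toward 1. The proof reads two signs from one matrix identity. The same identity shows that the monotonicity assumption of the theorem is unnecessary in smooth models. A direct derivation of the limiting distribution is included.
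\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

The likelihood ratio test (LRT) owes its chi-square limit to the equality of two matrices, the covariance $\bA$ of the score and the expected negative Hessian $\bB$. A few outliers destroy this equality. The limit then becomes a weighted sum of chi-square variables, whose weights, for a simple null hypothesis, are the eigenvalues of $\bA\bB^{-1}$. \citet{Qin2017} proposed the Lq-likelihood-ratio-type test (LqRT), built on the Lq-likelihood of \citet{Ferrari2010}, to keep these weights near 1.

Specifically, let the data come from $h=(1-\eps)f(\cdot;\theta_0)+\eps g$, where $f$ is the assumed model and $g$ is the contamination. The central result of Qin and Priebe, their Theorem 4, states that for small $\eps>0$ and for $q$ slightly below 1, each weight of the LqRT is closer to 1 than the corresponding weight of the LRT. We prove it as Theorem \ref{thm:main}. We also prove their Theorems 1--3, which identify the weights and show that contamination inflates them, so that no result of theirs is imported. Their breakdown point theorem is not treated.

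For the LRT in a misspecified model, \citet{Kent1982} derived the weighted chi-square limit, and \citet{White1982} used the discrepancy between $\bA$ and $\bB$ to detect misspecification. \citet{Heritier1994} obtained the limit for likelihood-ratio-type tests based on M-estimators. We derive it by enclosing the criterion between two quadratics, the bracketing device of \citet{Spokoiny2012}.

From the divergence side, \citet{Basu1998} introduced the criterion behind the LqRT as the density power divergence and computed its sandwich matrices. Our identity is a rearrangement of their formulas, and at $q=1$ it is the one used by White. \citet{Ghosh2015} studied the chi-square inflation factor of a related divergence test, and \citet{Alyakin2019} extended the LqRT to two samples.

Our proof never evaluates a weight, and it needs no expansion of the estimator or of the eigenvalues. It uses only the sign of $\bA-\bB$ at $q=1$ and at $\eps=0$. The idea of comparing these two cases is visible in the assumptions of Qin and Priebe and belongs to them. Their proofs are in an online supplement that we have not been able to consult, so we cannot compare line by line, and this step may overlap with theirs. Beyond the short argument itself, we add two things. Theorem \ref{thm:smooth} replaces their monotonicity assumption, which is hard to check, by a single derivative at $(\eps,q)=(0,1)$. Proposition \ref{prop:reg} proves the continuity in $(\eps,q)$ that their statement leaves implicit.

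We use the following notation. The parameter is $\theta\in\Theta\subset\mathbb{R}^p$, primes denote derivatives in $\theta$, and $s=f'/f$ is the score. We write $t=1-q$ throughout, and $\E_f$ is expectation under $f(\cdot;\theta_0)$. Matrices are in bold. For symmetric matrices, ${\bf M}\prec{\bf M}'$ (or ${\bf M}\preceq{\bf M}'$) means that ${\bf M}'-{\bf M}$ is positive definite (or semidefinite). Eigenvalues $\lambda_j(\cdot)$ are listed in decreasing order.

Section \ref{sec:prelim} sets up the matrices and states the identity. Section \ref{sec:test} presents the theorems and an example, and Section \ref{sec:conclusion} concludes. The regularity conditions and all proofs are in Section \ref{sec:appendix}.

\section{PRELIMINARY CONCEPTS}\label{sec:prelim}

\subsection{Bias-Corrected Lq-Likelihood}

For $0<q<1$ let $L_q(u)=(u^{t}-1)/t$, and let $L_1(u)=\log u$.

\begin{mydef}
Put $C(\theta,q)=\int f(x;\theta)^{1+t}dx/(1+t)$ and $m(x;\theta,q)=L_q(f(x;\theta))-C(\theta,q)$. Let $\psi$ and $c$ be the gradients in $\theta$ of $L_q(f)$ and $C$, and let $\tilde\psi=\psi-c$. Define
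\begin{gather*}
\theta^*_{\eps,q}=\arg\max_\theta\E_h\,m(X;\theta,q),\\
\bA_{\eps,q}=\E_h[\tilde\psi\tilde\psi^T],\qquad \bB_{\eps,q}=-\E_h[\tilde\psi'],\qquad \bD_{\eps,q}=\bA_{\eps,q}-\bB_{\eps,q},
\end{gather*}
with the integrands evaluated at $\theta^*_{\eps,q}$. The weights are $\lambda_j(\eps,q)=\lambda_j(\bA_{\eps,q}\bB_{\eps,q}^{-1})$, $j=1,\dots,p$.
\end{mydef}

Without contamination, $\theta^*_{0,q}=\theta_0$. Indeed, $u\mapsto aL_q(u)-u^{1+t}/(1+t)$ has derivative $u^{-q}(a-u)$ and so peaks at $u=a$; take $a=f(x;\theta_0)$ and integrate over $x$.

\begin{myassump}\label{as:reg}
The model satisfies conditions (R1) and (R2) of Section \ref{sec:reg}. That is, the objects above are well defined, and the matrices are continuous in $\eps$ and in $q$ on some rectangle $R=[0,\eps_1]\times[q_1,1]$ with $0<\eps_1,q_1<1$.
\end{myassump}

As a nonsingular negative Hessian at an interior maximum, $\bB$ is positive definite. The weights are therefore the eigenvalues of the symmetric matrix
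\begin{align}\label{eq:Lambda}
\bL=\bB^{-1/2}\bA\bB^{-1/2}=\bI+\bB^{-1/2}\bD\bB^{-1/2},
\end{align}
which gives the sign rule
\begin{align}\label{eq:sign}
\bD\succ0\ \Longrightarrow\ \text{all weights exceed }1,\qquad
\bD\prec0\ \Longrightarrow\ \text{all weights are below }1.
\end{align}
We also use Weyl's inequality \citep[Section 4.3]{Horn2013}: if ${\bf M}\preceq{\bf M}'$, then $\lambda_j({\bf M})\le\lambda_j({\bf M}')$ for every $j$. In particular, $\lambda_j$ is continuous on symmetric matrices.

\subsection{An Identity for $\bA-\bB$}

\begin{mylem}\label{lem:id}
Let $\bG=f^t(f''/f+t\,ss^T)$. Under (R1), with all functions evaluated at $\theta^*_{\eps,q}$,
\begin{align}\label{eq:id}
\bD_{\eps,q}=\E_h\big[(f^{2t}-f^t)ss^T+\bG\big]-\int f\bG\,dx-cc^T.
\end{align}
In particular,
\begin{align}\label{eq:edges}
\bD_{\eps,1}=\E_h[f''/f],\qquad \bD_{0,q}\preceq\bN_q:=\E_f\big[(f^{2t}-f^t)ss^T\big].
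\end{align}
\end{mylem}

\section{Lq-LIKELIHOOD-RATIO-TYPE TEST}\label{sec:test}

\subsection{Test Statistic}

Write $\theta=(\alpha,\beta)$ with $\alpha\in\mathbb{R}^r$, and let $\Theta_0=\{\theta\in\Theta:\alpha=0\}$. For independent observations $X_1,\dots,X_n$ from $h$, set $M_n(\theta)=\sum_i m(X_i;\theta,q)$. The LqRT statistic is
\[
D_q=2\sup_{\Theta}M_n-2\sup_{\Theta_0}M_n .
\]
Let $\bB^*$ be the $p\times p$ matrix whose $(\beta,\beta)$ block is $\bB_{\beta\beta}^{-1}$ and whose other blocks are zero. For a simple null hypothesis, $r=p$ and $\bB^*=0$.

\begin{mythm}\label{thm:limit}
Fix $\eps\in[0,1)$ and $q\in(0,1]$, and suppose that $\theta^*_{\eps,q}\in\Theta_0$. Under (R1) and (R3) of Section \ref{sec:reg}, $D_q$ converges in distribution to $\sum_{j=1}^r\lambda_j(\bA[\bB^{-1}-\bB^*])\chi^2_{1,j}$. Here $\bA=\bA_{\eps,q}$, $\bB=\bB_{\eps,q}$, the $r$ coefficients are positive, and the $\chi^2_{1,j}$ are independent chi-square variables with one degree of freedom.
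\end{mythm}

{\it Remark:} The case $\eps=0$ is Theorem 1 of \citet{Qin2017}. The case $r=p$ is their Theorem 2, in which the coefficients are the weights $\lambda_j(\eps,q)$.

\subsection{Robust Properties}

From now on $r=p$. The next three assumptions are those of Qin and Priebe, with their numbering.

\begin{myassump}\label{as:cont}
For $\eps\in(0,1)$, $\E_h[f''/f]\succ0$ at $\theta^*_{\eps,1}$.
\end{myassump}
\begin{myassump}\label{as:q}
For $q\in(0,1)$, $\E_f[f'f'^T(f^{-2q}-f^{-q-1})]\prec0$ at $\theta_0$. Equivalently, $\bN_q\prec0$.
\end{myassump}
\begin{myassump}\label{as:mono}
For some constant $q^{**}\in(0,1)$, each $\lambda_j(\eps,\cdot)$ is monotone on $(q^{**},1)$.
\end{myassump}

The direction of monotonicity is not prescribed. We read ``monotone'' in the strict sense, and discuss the weak sense after Proposition \ref{prop:reg}.

\begin{mythm}\label{thm:inflate}
Under (R1) and Assumption \ref{as:cont}, $\lambda_j(\eps,1)>1$ for all $\eps\in(0,1)$ and all $j$.
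\end{mythm}

\begin{mythm}[Main theorem]\label{thm:main}
Under Assumptions \ref{as:reg}--\ref{as:mono}, there is an $\tilde\eps\in(0,1)$ with the following property. Each $\eps\in(0,\tilde\eps)$ admits a $q^*\in(q^{**},1)$ such that
\begin{align}\label{eq:main}
1<\lambda_j(\eps,q)<\lambda_j(\eps,1)\qquad\text{for all }q\in(q^*,1)\text{ and }j=1,\dots,p.
\end{align}
In particular, $|\lambda_j(\eps,q)-1|<|\lambda_j(\eps,1)-1|$.
\end{mythm}

{\it Remark:} Theorems \ref{thm:inflate} and \ref{thm:main} are Theorems 3 and 4 of \citet{Qin2017}. The parameter $\theta^*_{\eps,q}$ may move with $\eps$ and $q$, and the weights may be repeated.

If the matrices are differentiable, monotonicity can be proved instead of assumed.

\begin{mythm}\label{thm:smooth}
Let Assumptions \ref{as:reg} and \ref{as:cont} hold, let $\bA$ and $\bB$ be continuously differentiable on $R$, and let $\bN_{q}\prec0$ for just one $q\in(0,1)$. Then there are $\kappa>0$ and $\tilde\eps,q_2\in(0,1)$ such that
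\[
\lambda_j(\eps,q')-\lambda_j(\eps,q)\ge\kappa\,(q'-q)\qquad\text{for }0\le\eps<\tilde\eps,\quad q_2\le q<q'\le1,\quad j=1,\dots,p.
\]
Hence each $\eps\in(0,\tilde\eps)$ admits a $q^*<1$ for which \eqref{eq:main} holds, without Assumption \ref{as:mono}.
\end{mythm}

Qin and Priebe do not list continuity among their regularity conditions. Some such property has to be understood, because Assumption \ref{as:mono} concerns only $q<1$ while the conclusion makes a comparison with $q=1$. The next result supplies it, along with the differentiability in Theorem \ref{thm:smooth}.

\begin{myprop}\label{prop:reg}
Assume (R1).

(a) If $\theta^*_{\eps,q}=\theta_0$ on $R$, then $\bA$ and $\bB$ are affine in $\eps$, continuous in $q\in[q_1,1]$, and analytic in $q\in(q_1,1)$.

(b) Suppose instead that $\theta^*_{\eps,q}$, $(\eps,q)\in R$, stays in the interior of a compact set $K\subset\Theta$. Put
\[
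W_k=\big(1+f^{2(1-q_1)}\big)\big(1+|\log f|+\|s\|^2+\|s'\|+\|s''\|\big)^k,
\]
and suppose that $(\E_f+\E_g)\sup_KW_k$ and $\int\sup_K(fW_k)\,dx$ are finite. Then $\bA$ and $\bB$ are continuous on $R$ if $k=1$, and continuously differentiable on $R$ if $k=2$.
\end{myprop}

{\it Remark:} Case (a) is the one in which the weights describe the test of $H_0:\theta=\theta_0$, and there (R2) costs nothing. For the normal location family, the integrability conditions in (b) reduce to $\E_gX^2<\infty$ for $k=1$ and $\E_gX^4<\infty$ for $k=2$.

{\it Remark:} If Assumption \ref{as:mono} is read in the weak sense, our proof gives \eqref{eq:main} with $\le$ as the second inequality. The strict inequality still holds in smooth models, by Theorem \ref{thm:smooth}, and in case (a), as shown in Section \ref{sec:proofreg}. We do not claim it under the weak reading outside these two cases.

\subsection{Mean of a Normal Distribution}

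Let $f$ be the $N(\theta,\sigma^2)$ density with $\sigma$ known, and let $g$ be $N(\theta_0,v\sigma^2)$ with $v>1$. Then $\theta^*_{\eps,q}=\theta_0$, and Gaussian integration gives
\[
\lambda_1(\eps,q)=(2\pi\sigma^2)^{-t/2}\,
\frac{(1-\eps)(1+2t)^{-3/2}+\eps v(1+2tv)^{-3/2}}{(1-\eps)(1+t)^{-3/2}+\eps(1+tv)^{-3/2}} .
\]
Thus $\lambda_1(\eps,1)=1+\eps(v-1)$, and the derivative in $t$ at $\eps=t=0$ is $-\{3+\log(2\pi\sigma^2)\}/2$. If $2\pi\sigma^2\ge1$, then $f<1$ almost everywhere, so $\bN_q\prec0$ and Theorem \ref{thm:smooth} applies. If $2\pi\sigma^2<e^{-3}$, the derivative is positive and \eqref{eq:main} fails for all small $\eps$. The hypothesis on $\bN_q$ therefore cannot be removed from Theorem \ref{thm:smooth}.

\section{CONCLUSION}\label{sec:conclusion}

The shrinkage of the LqRT weights comes down to the sign of one matrix. Contamination makes $\bA-\bB$ positive definite at $q=1$, and down-weighting makes it negative definite at $\eps=0$. Monotonicity, whether assumed or obtained from one derivative, connects the two cases. The result is local in $\eps$ and $q$, and the example shows that it depends on the units of measurement. Finding conditions for \eqref{eq:main} under heavy contamination is a natural next step.

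\section{APPENDIX AND PROOFS}\label{sec:appendix}

\subsection{Regularity Conditions}\label{sec:reg}

\begin{itemize}
\item[(R1)] The densities $f(\cdot;\theta)$ are positive on a common set that carries $g$, and are three times continuously differentiable in $\theta$. For each $(\eps,q)$ considered, $\theta^*_{\eps,q}$ exists, is unique, and is interior to $\Theta$. Both $C$ and $\E_hm$ may be differentiated twice under the integral sign. The integrals defining $\bA$ and $\bB$ converge absolutely, and both matrices are nonsingular.
\item[(R2)] $\bA_{\eps,q}$ and $\bB_{\eps,q}$ are continuous in each argument on $R$.
\item[(R3)] Near $\theta^*_{\eps,q}$, the second derivatives of $\tilde\psi$ are dominated by an $h$-integrable function. The maximizers of $M_n$ over $\Theta$ and over $\Theta_0$ converge to $\theta^*_{\eps,q}$ in probability.
\end{itemize}

Only Theorem \ref{thm:limit} uses (R3). When $\Theta$ is compact and convex, its consistency requirement follows from a uniform law of large numbers for $\tilde\psi$, of the kind that Qin and Priebe assume. Indeed, integration along segments shows that $n^{-1}\{M_n(\theta)-M_n(\theta^*)\}$ converges uniformly to a continuous function whose only maximizer is $\theta^*$.

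\subsection{Proofs of the Lemma and the Theorems}

\begin{proof}[Proof of Lemma \ref{lem:id}]
Differentiation gives
\[
\psi=f^ts,\qquad \psi'=\bG-f^tss^T,\qquad c=\int f\psi\,dx,\qquad c'=\int f\bG\,dx .
\]
At the maximizer, $\E_h\psi=c$. Hence $\bA=\E_h[\psi\psi^T]-cc^T$, while $\bB=c'-\E_h\psi'$. Subtracting gives \eqref{eq:id}. If $q=1$, then $C\equiv1$, so $c=0$ and $c'=0$, and only $\E_h\bG=\E_h[f''/f]$ remains. If $\eps=0$, then $h=f(\cdot;\theta^*_{0,q})$, so the two $\bG$ terms cancel and $\bD_{0,q}=\bN_q-cc^T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Write $\theta^*=\theta^*_{\eps,q}$. By the central limit theorem, $Z_n=n^{-1/2}M_n'(\theta^*)$ converges to $N(0,\bA)$. Fix $\delta\in(0,1)$. By (R3) and the law of large numbers, there is a ball $U\subset\Theta$ around $\theta^*$ such that, with probability tending to 1, both maximizers lie in $U$ and $(1-\delta)\bB\preceq-n^{-1}M_n''\preceq(1+\delta)\bB$ on $U$. For $\theta=\theta^*+u/\sqrt n\in U$, Taylor's formula then gives
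\[
2u^TZ_n-(1+\delta)u^T\bB u\ \le\ 2\{M_n(\theta)-M_n(\theta^*)\}\ \le\ 2u^TZ_n-(1-\delta)u^T\bB u .
\]
Maximize over $u\in\mathbb{R}^p$ with $\bP=\bB^{-1}$, or over $u\in\{0\}\times\mathbb{R}^{p-r}$ with $\bP=\bB^*$. In either case the outer expressions have maxima $Z_n^T\bP Z_n/(1\pm\delta)$. These are attained at $u=\bP Z_n/(1\pm\delta)=O_p(1)$, which corresponds to a point of $U$ with probability tending to 1. Since $\delta$ is arbitrary,
\[
D_q=Z_n^T(\bB^{-1}-\bB^*)Z_n+o_p(1).
\]
Because $\bB^*\bB\bB^*=\bB^*$, the matrix $\bI-\bB^{1/2}\bB^*\bB^{1/2}$ is an orthogonal projection of rank $r$. So $\bA^{1/2}(\bB^{-1}-\bB^*)\bA^{1/2}$ is positive semidefinite of rank $r$. It is similar to $\bA(\bB^{-1}-\bB^*)$, and diagonalizing it gives the stated limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inflate}]
By \eqref{eq:edges} and Assumption \ref{as:cont}, $\bD_{\eps,1}\succ0$. Apply \eqref{eq:sign}.
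\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $q_0$ with $\max(q^{**},q_1)<q_0<1$. By \eqref{eq:edges} and Assumption \ref{as:q}, $\bD_{0,q_0}\prec0$. Definiteness is an open condition, so $\bD_{\eps,q_0}\prec0$ for all $\eps$ below some $\tilde\eps\in(0,\eps_1)$. Fix such an $\eps>0$. Since $\bD_{\eps,1}\succ0$, there is likewise a $q^*\in(q_0,1)$ with $\bD_{\eps,q}\succ0$ on $(q^*,1]$. By \eqref{eq:sign},
\[
\lambda_j(\eps,q_0)<1<\lambda_j(\eps,q)\qquad\text{for }q\in(q^*,1)\text{ and all }j.
\]
The monotone function $\lambda_j(\eps,\cdot)$ must therefore be increasing on $(q^{**},1)$. So it stays strictly below its limit at $q=1$, which is $\lambda_j(\eps,1)$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $\bN_{q_0}\prec0$ and $t_0=1-q_0$. For $u>0$, the quotient
\[
\frac{u^{2t}-u^t}{t}=\int_1^2u^{ty}\log u\,dy
\]
is nondecreasing in $t$. So \eqref{eq:edges} gives $\bD_{0,q}/t\preceq\bN_{q_0}/t_0\prec0$ for $0<t\le t_0$, and it also gives $\bD_{0,1}=0$. Letting $t\downarrow0$ in \eqref{eq:Lambda}, we find at $(\eps,q)=(0,1)$ that
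\[
\frac{\partial\bL}{\partial q}=\lim_{t\downarrow0}\frac{\bI-\bL_{0,q}}{t}\ \succeq\ -\frac{1}{t_0}\,\bB_{0,1}^{-1/2}\bN_{q_0}\bB_{0,1}^{-1/2}\ \succ\ 0 .
\]
The matrix $\bL$ is continuously differentiable, so $\partial\bL/\partial q\succeq\kappa\bI$ on some $[0,\tilde\eps]\times[q_2,1]$, with $\kappa>0$. Integrating in $q$ and applying Weyl's inequality gives the first claim. For $\eps>0$, Theorem \ref{thm:inflate} and continuity give $\lambda_j(\eps,q)>1$ for $q$ near 1, and \eqref{eq:main} follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:reg}}\label{sec:proofreg}

Let $t_1=1-q_1$. Recall that $\psi=f^ts$, $\psi'=f^t(s'+t\,ss^T)$ and $\bG=\psi'+f^tss^T$.

\begin{proof}[Proof of (a)]
Here $c=\E_f\psi$, $\bA=\E_h[\psi\psi^T]-cc^T$ and $\bB=\E_f\bG-\E_h\psi'$, all at $\theta_0$. These are affine in $\eps$. Absolute convergence of $\bA$ at $t=0$ and $t=t_1$ makes $(1+f^{2t_1})\|s\|^2$ integrable under $h$. That of $\bB$ then does the same for $(1+f^{t_1})\|s'\|$. Both functions are also integrable under $f$, because $h\ge(1-\eps)f$.

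Each entry of $\bA$ and $\bB$ is thus a polynomial in $t$ and in integrals $\E[Yf^{at}]$, where $a\in\{1,2\}$ and $\E[|Y|(1+f^{at_1})]<\infty$. For complex $z$ with $0\le\operatorname{Re}z\le t_1$, we have $|f^{az}|\le1+f^{at_1}$. These integrals are therefore continuous on that strip and holomorphic inside it.
\end{proof}

Part (a) also gives strictness in \eqref{eq:main} under weak monotonicity. Suppose that $\lambda_j(\eps,q)$ equals $\mu=\lambda_j(\eps,1)>1$ for some $q\in(q^*,1)$. Then it equals $\mu$ on $[q,1]$, so the analytic function $\det(\bA_{\eps,\cdot}-\mu\bB_{\eps,\cdot})$ vanishes on all of $(q_1,1)$. This is impossible at the point $q_0$ in the proof of Theorem \ref{thm:main}, where every weight is below 1.

\begin{proof}[Proof of (b)]
For $0\le t\le t_1$, the functions $L_q(f)$, $f^t$, $\psi$, $\psi\psi^T$, $\psi'$ and $\bG$ are bounded by a constant times $W_1$. By dominated convergence, $\E_hm$, $\E_h\tilde\psi$, $\E_h[\tilde\psi\tilde\psi^T]$ and $\E_h\tilde\psi'$ are continuous in $(\theta,\eps,q)\in K\times R$. If $(\eps_n,q_n)\to(\eps,q)$, every limit point of $\theta^*_{\eps_n,q_n}$ maximizes the limiting criterion over $K$, and so equals $\theta^*_{\eps,q}$. Hence $\theta^*$, $\bA$ and $\bB$ are continuous.

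The first derivatives in $(\theta,t)$ of $\psi$, $\psi\psi^T$ and $\psi'$ are bounded by a constant times $W_2$, and those of $f\psi$ and $f\bG$ by a constant times $fW_2$. For $k=2$, the last three expectations above are therefore continuously differentiable for $\theta$ interior to $K$, with one-sided derivatives on the edges of $R$. The continuous function $\theta^*$ solves $\E_h\tilde\psi=0$, and the Jacobian $-\bB$ of this equation is nonsingular. Extend the equation across the edges of $R$ by odd reflection about its boundary values. The implicit function theorem then shows that $\theta^*$ is continuously differentiable, and hence so are $\bA$ and $\bB$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alyakin et~al.(2019)]{Alyakin2019}
Alyakin, A., Qin, Y., and Priebe, C.~E. (2019). LqRT: Robust hypothesis testing of location parameters using Lq-likelihood-ratio-type test in Python. arXiv:1911.11922.

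\bibitem[Basu et~al.(1998)]{Basu1998}
Basu, A., Harris, I.~R., Hjort, N.~L., and Jones, M.~C. (1998). Robust and efficient estimation by minimising a density power divergence. {\em Biometrika}, 85, 549--559.

\bibitem[Ferrari and Yang(2010)]{Ferrari2010}
Ferrari, D. and Yang, Y. (2010). Maximum Lq-likelihood estimation. {\em Annals of Statistics}, 38, 753--783.

\bibitem[Ghosh et~al.(2015)]{Ghosh2015}
Ghosh, A., Basu, A., and Pardo, L. (2015). On the robustness of a divergence based test of simple statistical hypotheses. {\em Journal of Statistical Planning and Inference}, 161, 91--108. arXiv:1404.5126.

\bibitem[Heritier and Ronchetti(1994)]{Heritier1994}
Heritier, S. and Ronchetti, E. (1994). Robust bounded-influence tests in general parametric models. {\em Journal of the American Statistical Association}, 89, 897--904.

\bibitem[Horn and Johnson(2013)]{Horn2013}
Horn, R.~A. and Johnson, C.~R. (2013). {\em Matrix Analysis}, 2nd edition. Cambridge University Press.

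\bibitem[Kent(1982)]{Kent1982}
Kent, J.~T. (1982). Robust properties of likelihood ratio tests. {\em Biometrika}, 69, 19--27.

\bibitem[Qin and Priebe(2017)]{Qin2017}
Qin, Y. and Priebe, C.~E. (2017). Robust hypothesis testing via Lq-likelihood. {\em Statistica Sinica}, 27, 1793--1813. Theorem numbers refer to arXiv:1310.7278.

\bibitem[Spokoiny(2012)]{Spokoiny2012}
Spokoiny, V. (2012). Parametric estimation. Finite sample theory. {\em Annals of Statistics}, 40, 2877--2909.

\bibitem[White(1982)]{White1982}
White, H. (1982). Maximum likelihood estimation of misspecified models. {\em Econometrica}, 50, 1--25.

\end{thebibliography}
\end{document}
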